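# The Limits of Relative Mixing Time on Linear Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative mixing time of a Markov chain on the linear extensions of an $n$-element partial order is the time after which all pairwise order probabilities stay within $\epsilon$ of their limits. It was introduced as a measurable substitute for the standard mixing time. We determine how far apart the two can be. For the Karzanov–Khachiyan chain, with both times maximized over initial states and $n^{-2}\le\epsilon\le1/4$, the largest ratio is $1+\epsilon^2n$, up to polylogarithmic factors. We also construct an instance on which the pairwise error becomes small and later returns to nearly one, so that the published estimator of relative mixing time errs by a factor $\Omega(n/\log^2n)$. For the shuffle chain and the modified insertion chain, we obtain a nearly linear gap at constant $\epsilon$ from almost all initial states.

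## 1 Introduction

The mixing time of a Markov chain on an exponentially large state space can rarely be measured. In practice one monitors a few marginals and stops when they look right. A function of the state may, however, converge long before the state does [Rabinovich *et al.*, 2016]. The value of such a measurement thus depends on how much the chosen marginals can hide.

Talvitie *et al.* [2017] developed this approach for the linear extensions of a partial order. They monitor, for every pair of elements, the probability that one precedes the other, and call the resulting convergence time the *relative mixing time*. They prove that relative mixing at a distance of order $1/(n\log n)$, on every extension of the input order, suffices for approximate counting. They also give an estimator, whose correctness rests on an empirically supported monotonicity assumption, and use it at distance $1/4$ to compare three chains.

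The best understood of the three is the chain of Karzanov and Khachiyan [1991], whose worst-case mixing time is $\Theta(n^3\log n)$ [Bubley and Dyer, 1999; Wilson, 2004]. Wang [2026] recently obtained a faster sampler from a different chain. These results concern the worst instance of each size. We know of no earlier polynomial separation between the relative and standard mixing times on the same partial order, nor of a nontrivial bound on their ratio. How much can pairs hide?

We answer in three parts. First, we construct an order on which the pairs of the Karzanov–Khachiyan chain converge from *every* initial state in $O(\epsilon^{-2}n^2\log^2n)$ steps, while the chain needs $\Omega(n^3)$ steps (Theorem 1). The construction works for $\epsilon$ down to order $\sqrt{\log n/n}$. At constant $\epsilon$, the same order makes the other two chains look nearly linear from almost all initial states, although they need at least nearly quadratic time (Theorem 3).

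Second, we refute the monotonicity assumption. On a related order, the estimator reports $O(n^2\log^2n)$ steps when the relative mixing time itself is $\Omega(n^3)$ (Theorem 2).

Third, we prove that the first construction is optimal up to polylogarithmic factors (Theorem 4). In particular, about $n^{-1/2}$ is the accuracy at which convergence of the pairs, from all initial states, begins to certify the mixing of the Karzanov–Khachiyan chain.

## 2 Preliminaries

Let $P$ be a partial order on $n$ elements, with $n$ sufficiently large. We write a linear extension as $x=x_1\ldots x_n$, the position of an element $a$ as $\mathrm{pos}_a$, and the uniform distribution on linear extensions as $\pi$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

For a chain started at $s$, let $p_s^t(ab)$ be the probability that $a$ precedes $b$ after $t$ steps, and put
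$$D_s^t:=\max_{a,b}|p_s^t(ab)-\pi(ab)|.$$
The relative mixing time $T_s(\epsilon)$ is the least $t'$ such that $D_s^t\le\epsilon$ for all $t\ge t'$. Let $T(\epsilon):=\max_sT_s(\epsilon)$. Let $T_{\rm mix}$ be the standard mixing time, taken at total variation distance $1/4$ from the worst state. We always have $T(\epsilon)\le\lceil\log_2(1/\epsilon)\rceil T_{\rm mix}$. For this and other standard facts, see Levin and Peres [2017].

Let $\sigma_k$ exchange $x_k$ and $x_{k+1}$ if they are incomparable, and fix $x$ otherwise. We call $k$ a *bond* and put $\nabla_kf:=f\circ\sigma_k-f$. The Karzanov–Khachiyan chain draws a bond $k$ and applies $\sigma_k$ if a fair coin shows heads. Its transition operator is
$$M=I+\gamma\sum_k\nabla_k,\qquad\gamma:=\frac1{2(n-1)}.$$
With $\mathcal E(f):=\sum_k\mathbb E(\nabla_kf)^2$, we have $\langle f,(I-M)f\rangle=\gamma\mathcal E(f)/2$. Except in Section 3.4, "the chain" means this chain. We use the same definitions, with the same $\gamma$, for orders on $m\le n$ elements.

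Let $H$ be the matrix of the walk on $\{1,\ldots,m-1\}$ that moves in each direction with probability $\gamma$ and is killed at $0$ and $m$. By Freedman's inequality [1975], a martingale with increments at most $b$ in absolute value and total conditional variance at most $V$ deviates by $d$ with probability at most $2\exp(-d^2/(2V+2bd/3))$. Hence the walk travels distance $d$ within $t$ steps with probability at most
$$2\exp\big(-d^2/(4\gamma t+d)\big).\tag{1}$$

Given bond weights $w\ge0$, call $f$ *$w$-Lipschitz* if $|f(x)-f(y)|\le w_i+\cdots+w_{j-1}$ whenever two linear extensions $x,y$ differ by a transposition of positions $i<j$. The next lemma restates the coupling of Bubley and Dyer [1999] and Wilson [2004].

**Lemma 1.** *If $f$ is $w$-Lipschitz, then $Mf$ is $Hw$-Lipschitz.*

*Proof.* Put $w_0=w_m=0$ and apply the same $\sigma_k$ to $x$ and $y$. The bonds $i-1$ and $j$ increase the bound by at most $w_{i-1}$ and $w_j$. If $j>i+1$, the elements between the transposed ones are incomparable with both, so the bonds $i$ and $j-1$ decrease the bound by $w_i$ and $w_{j-1}$. If $j=i+1$, the bond $i$ reverses the sign of $f(x)-f(y)$, and this term cancels against part of the holding probability. Other bonds preserve the bound. In both cases the bound changes by $\gamma(w_{i-1}-w_i-w_{j-1}+w_j)$, as required. □

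Taking $w$ to be the principal eigenvector of $H$ gives Wilson's bound: on $m$ elements, the total variation distance is at most $n^{-20}$ after $O(nm^2\log n)$ steps.

Theorems 3 and 4 also use a result of Wang [2026, Theorem 1.1]. Write $\operatorname{Ent}F:=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Let $y^1$ be a uniform linear extension of an $m$-element order, and let $y^{j+1}:=\sigma_jy^j$. By the chain rule for entropy, Wang's theorem is equivalent to
$$\operatorname{Ent}F\le m\,\mathbb E\big[\operatorname{Ent}_jF(y^j)\big]\quad\text{for all }F\ge0,$$
where $j$ is uniform on $\{1,\ldots,m\}$. Linearizing gives the same inequality for variances.

**Lemma 2.** *On an $m$-element order, suppose $\nabla_kf$ vanishes identically for all but $\kappa$ bonds. Then $\operatorname{Var}f\le m\kappa\,\mathcal E(f)$ and $\operatorname{Ent}f^2\le3m\kappa\,\mathcal E(f)$.*

*Proof.* The squared oscillation of $g(j):=f(y^j)$ is at most $\kappa\sum_j(\nabla_jf(y^j))^2$, and each $y^j$ is uniform. The squared oscillation bounds $\operatorname{Var}g$. It also bounds $\frac13\operatorname{Ent}g^2$, by the inequality $\operatorname{Ent}g^2\le\operatorname{Ent}(g-\mathbb Eg)^2+2\operatorname{Var}g$ of Rothaus [1985]. □

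## 3 Hard Instances

Two randomly interleaved chains shift against each other by about $\sqrt n$ positions, and the shift changes slowly. We hide it by replacing the elements with antichains much larger than $\sqrt n$. We take $n$ even. For odd $n$ one adds a greatest element, which only changes $\gamma$ slightly.

### 3.1 Block Orders

A *block order* has two *sides*, $A$ and $B$, of $n/2$ elements each. Each side is a sequence of antichains called *blocks*, every block lying below the next. Any relations between the sides hold between entire blocks. Thus permutations within blocks are automorphisms.

The *path* of a linear extension is the function $h$, where $h(k)$ is the number of elements of $A$ minus the number of elements of $B$ among $x_1,\ldots,x_k$. Under $\pi$ it is uniform on the feasible paths. It also evolves as a Markov chain: draw $k$, and let a fair coin set $h(k)$ to its highest or lowest feasible value. Put
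$$\mu:=\lceil8\sqrt{n\ln n}\rceil.$$
By Hoeffding's inequality [1963] for sampling without replacement, a uniform path with at most $n$ steps and given endpoints stays within $\mu$ of its chord, except with probability $n^{-30}$.

For parameters $\mu\le\beta\le R\le n$, call a state *flat* if $\max_k|h(k)|\le\beta$. Put $t_0:=\lceil CnR^2\log n\rceil$, with $C$ large.

**Lemma 3.** *Consider a block order whose blocks have at most $3R$ elements and in which all paths with $\max|h|\le\mu$ are feasible. Suppose $a$ and $b$ are on the same side, or one of them is in a block of at least $R/2$ elements. Let $f$ indicate that $a$ precedes $b$, and let $\bar f$ be its average over permutations within blocks.*

*(i) Every flat state $x$ satisfies $|\bar f(x)-\pi(ab)|\le8\beta/R+n^{-30}$.*

*(ii) If the chain started at $s$ is flat throughout the times $t-t_0,\ldots,t$ with probability at least $1-n^{-4}$, then $|p_s^t(ab)-\pi(ab)|\le9\beta/R$.*

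*Proof.* (i) If $a$ and $b$ are on the same side, $\bar f$ is constant. Otherwise, after a random permutation within blocks, their ranks $i$ and $j$ on their own sides are independent and uniform on fixed intervals. In a flat state, the element of smaller rank comes first whenever $|i-j|\ge\beta$. Hence
$$|\bar f(x)-\Pr[i\le j]|\le\Pr[|i-j|<\beta]\le4\beta/R.$$
The claim follows because $\pi(ab)=\mathbb E\bar f$ and the flat states have probability at least $1-n^{-30}$.

(ii) Let $e,e'$ be elements of one block. Say that they *meet* when they are adjacent and their bond is drawn. The coin then makes their order uniform. So the law of the state at time $t$, restricted to the event that they meet during the last $t_0$ steps, is invariant under exchanging them.

Let $\Delta$ be their distance, set to zero when they meet. Everything between them is incomparable with both. Thus $\Delta$ decreases with probability $2\gamma$ and increases with probability at most $2\gamma$. In a flat state $\Delta\le6R+2\beta\le8R$. Consequently, $\Delta(20R-\Delta)$ has drift at most $-4\gamma$ until they meet or flatness fails. From any state, this takes expected time $O(nR^2)$. By repeated use of Markov's inequality, they meet during the last $t_0$ steps with probability at least $1-2n^{-4}$.

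A permutation within blocks is a product of at most $n$ such exchanges. Hence $|M^tf(s)-M^t\bar f(s)|\le2n^{-3}$, and (i) completes the proof. □

### 3.2 Fast Relative Mixing from Every State

A large initial shift would be visible in the pairs. We prevent it from lasting by adding relations that a typical path already satisfies.

**Theorem 1.** *For $C\sqrt{\log n/n}\le\epsilon\le1/4$, there is an $n$-element order on which the Karzanov–Khachiyan chain has*
$$T(\epsilon)=O(\epsilon^{-2}n^2\log^2n)\qquad\text{and}\qquad T_{\rm mix}=\Omega(n^3).$$

*Proof.* Put $\beta:=3\mu$, $R:=\lceil9\beta/\epsilon\rceil\le n/4$, and $K:=\lfloor n/(2R)\rfloor$. For $1\le j<K$, cut side $A$ after rank $jR-(-1)^j\mu$ and side $B$ after rank $jR+(-1)^j\mu$. The resulting blocks $A_1,\ldots,A_K$ and $B_1,\ldots,B_K$ have between $R/2$ and $3R$ elements. Place $B_j$ below $A_{j+1}$ for odd $j$ and $A_j$ below $B_{j+1}$ for even $j$, and take the transitive closure. A path is feasible exactly when, for $1\le j<K$,
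$$h(2jR)\le2\mu\quad(j\text{ odd}),\qquad h(2jR)\ge-2\mu\quad(j\text{ even}).\tag{2}$$

Start the chain anywhere. With the same bonds and coins, run a second path $h^+$ from the highest feasible path, but never update it at the points $2jR$ with $j$ odd. At these points $h^+=2\mu\ge h$, and elsewhere the updates are monotone. So $h\le h^+$ at all times.

The frozen points cut $h^+$ into segments of length at most $6R$, with end heights in $[0,2\mu]$. Each segment evolves as the chain on an order generated by two chains and at most one further relation. By Wilson's bound, it is within $n^{-20}$ of stationarity at every time $t\ge t_0$. Its stationary law is that of a uniform path conditioned on at most one lower bound from (2), and every path within $\mu$ of the chord satisfies that bound. Therefore $\max h^+\le3\mu$ at time $t$, except with probability $O(n^{-19})$.

A symmetric argument bounds $h$ from below. By a union bound, Lemma 3(ii) applies to all pairs at every time $t\ge2t_0$. Hence $T(\epsilon)\le2t_0$.

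For the lower bound, consider the *area* $\sum_kh(k)$. It changes by at most $2$ in a step, and for an unconstrained uniform path it has variance $\Theta(n^3)$. The constraints (2) fail with probability at most $n^{-30}$, so the variance under $\pi$ is also $\Theta(n^3)$. Thus the spectral gap is $O(n^{-3})$, and $T_{\rm mix}=\Omega(n^3)$. □

### 3.3 A Failure of the Estimator

A hidden shift can also travel to a place where it becomes visible.

**Theorem 2.** *For $C\sqrt{\log n/n}\le\epsilon\le1/4$, there are an $n$-element order and an initial state $s$ for which the Karzanov–Khachiyan chain satisfies*
$$D_s^t\le\epsilon\quad\text{whenever}\quad C\epsilon^{-2}n^2\log^2n\le t\le cn^3,$$
*but $D_s^{t^*}\ge1-1/n$ at a later time $t^*=\Theta(n^3)$.*

*Proof.* Put $p:=\lfloor n/4\rfloor$ and $t^*:=n^2/\gamma$. By the invariance principle, the walk $H$ started at $2p$ is alive and in $[p/4,3p/4]$ at time $t^*$ with probability at least an absolute constant $c_0>0$. Put $\kappa:=8/c_0$, $\beta:=(\kappa+2)\mu$, and $R:=\lceil9\beta/\epsilon\rceil\le n/8$.

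Use a block order with no relations between the sides. Side $A$ has a singleton block $\{a^*\}$ at rank $p+\mu$, and side $B$ has a singleton block $\{b^*\}$ at rank $p-\mu+1$. All other blocks have between $R$ and $2R$ elements. Then $a^*$ precedes $b^*$ exactly when $h(2p)\ge2\mu$. In particular, $\pi(a^*b^*)\le n^{-30}$.

Let $\varphi$ be the function that rises linearly from $0$ to $\kappa\mu$ on $[0,p/2]$, falls linearly to $0$ on $[p/2,p]$, and vanishes afterwards. Choose $s$ with a path $h_0$ within distance $1$ of $\varphi$. The path $h_t$ at time $t$ has mean $H^th_0$.

Fix $t$ and $k$. The sequence $(H^{t-j}h_j)(k)$, $0\le j\le t$, is a martingale with increments at most $4$ in absolute value. Its total conditional variance is at most
$$4\gamma\sum_{j\ge0}\sum_iH^j(k,i)^2\le4\gamma\sum_{j\ge0}H^j(k,k)=\frac{4k(n-k)}n\le n.$$
By Freedman's inequality and a union bound, with probability at least $1-n^{-15}$,
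$$|h_t(k)-(H^th_0)(k)|<\mu\quad\text{for all }k\text{ and all }t\le t^*.\tag{3}$$

On this event the chain stays flat. So for $t_0\le t\le t^*$, Lemma 3(ii) bounds the error by $\epsilon$ for every pair except $\{a^*,b^*\}$. If $t\le cn^3$ with $c$ small, (1) gives $(H^th_0)(2p)\le\mu$, and (3) forces $b^*$ to precede $a^*$. This proves the first claim. At time $t^*$,
$$(H^{t^*}h_0)(2p)\ge c_0\kappa\mu/2-1\ge3\mu,$$
and (3) forces $a^*$ to precede $b^*$. □

The estimator of Talvitie *et al.* [2017, Section 3.1] doubles $t$ until the estimated distance falls below a threshold, and then searches below that $t$. Their experiments use the thresholds $1/4\pm0.01$. Take the instance of Theorem 2 with $\epsilon=1/10$. Whenever the sampling errors are at most $1/10$, the doubling stops at $t=O(n^2\log^2n)$. Yet $T_s(1/4)>t^*$. Thus the boundedness hypothesis in their Theorem 2 cannot be removed.

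### 3.4 The Insertion Chain and the Shuffle Chain

Both remaining chains of Talvitie *et al.* [2017] hold with probability $1/2$. Otherwise, the *modified insertion chain* draws an element and reinserts it at a uniform feasible position. The *shuffle chain* draws a length $l\ge2$ with probability $n/[l(l-1)(n-1)]$ and then a uniform interval of that length. It interleaves uniformly the components of the comparability graph on that interval, keeping the order within each component. Both transition operators are averages of orthogonal projections.

**Theorem 3.** *Fix $0<\epsilon\le1/4$, and run either chain on the order of Theorem 1. For all but an $o(1)$ fraction of the initial states $s$, we have $T_s(\epsilon)=O(n\log^2n)$, while the total variation distance after $\lfloor n^2/\log^2n\rfloor$ steps is $1-o(1)$.*

*Proof.* Let $M$ now denote the operator of the chain in question. Let $E_a$ be the projection that reinserts $a$ uniformly. We first show that
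$$\langle g,(I-M)g\rangle\ge\frac c{n\log n}\|g-E_ag\|^2.\tag{4}$$
For the insertion chain this is immediate.

For the shuffle chain, fix the order of all elements but $a$. Number the feasible positions of $a$ by $J=\{1,\ldots,N\}$, and let $g_i$ be the corresponding values of $g$. In any interval $W\subseteq J$ containing $a$, the element $a$ forms its own component. So shuffling $W$ removes at least as much variance as reinserting $a$ within $W$. As $W$ is drawn with probability at least $c/(n|W|^2)$, it suffices to prove
$$\sum_i(g_i-\bar g)^2\le C\log n\sum_{W\subseteq J}|W|^{-3}\sum_{i,j\in W}(g_i-g_j)^2,$$
where $\bar g$ is the mean on $J$.

Cut $J$ into $O(\log n)$ consecutive pieces that grow geometrically from both ends towards a central piece, the piece of $i$ having size $\Theta(\min\{i,N+1-i\})$. Two points in equal or adjacent pieces of size $\Theta(d)$ lie in $\Omega(d^2)$ intervals of length $O(d)$, so their coefficient in the double sum is $\Omega(1/d)$. Up to a constant, the double sum therefore bounds the squared deviations within pieces, plus $d$ times the squared difference of means for each adjacent pair of pieces. Telescoping the means towards the center and applying Cauchy–Schwarz proves the inequality, and hence (4).

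Now let $g$ change sign when two elements $a,a'$ of one block are exchanged. Given the order of the other elements, $g$ has mean zero. If $a$ and $a'$ have $N$ feasible slots among those elements, then $a$ is in the slot of $a'$ with conditional probability $2/(N+1)$, and in each other slot with probability $1/(N+1)$. Functions of the two slots thus have correlation at most $1/2$, which gives
$$\|g-E_ag\|^2+\|g-E_{a'}g\|^2\ge\tfrac12\|g\|^2.$$
As $M$ commutes with the exchange, (4) yields $\|M^tg\|\le e^{-ct/(n\log n)}\|g\|$.

The function $f-\bar f$ of Lemma 3 is an average of sums of at most $n$ such functions, each bounded by $1$. So $\|M^t(f-\bar f)\|\le n^{-10}$ for $t\ge Cn\log^2n$. Also, a stationary chain is flat at any given time with probability at least $1-n^{-30}$. Markov's inequality, a union bound, and Lemma 3(i) show that almost all $s$ satisfy $D_s^t\le\epsilon$ for all $Cn\log^2n\le t\le n^6$. Both chains make each legal adjacent swap with probability $\Omega(n^{-2})$, so by Lemma 2 their spectral gaps are $\Omega(n^{-4})$. This covers all $t>n^6$.

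Finally, let $g$ be the area. Blocks whose indices differ by at least two are comparable, so each element is incomparable with $O(R)$ others. An insertion therefore changes $g$ by $O(R)$. A shuffle of length $l$ gives $g$ conditional variance $O(l^3)$, by Lemma 2. It does nothing if $l>CR$, because the comparability graph is then connected. For both chains, $\langle g,(I-M)g\rangle=O(R^2)$.

In stationarity, the mean squared change of $g$ over $t=\lfloor n^2/\log^2n\rfloor$ steps is thus $O(tR^2)=o(n^3)$. So from almost every $s$, the area at time $t$ lies in a fixed interval of length $o(n^{3/2})$ with probability $1-o(1)$. Under $\pi$ such intervals have probability $o(1)$, since $g/n^{3/2}$ is asymptotically normal [Mann and Whitney, 1947]. □

## 4 A Matching Upper Bound

We return to the Karzanov–Khachiyan chain and show that no order hides substantially more than that of Theorem 1.

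**Theorem 4.** *Let $P$ be an $n$-element order that is not total, let $0<\epsilon\le1/4$, and put $T:=T(\epsilon)$. Then*
$$T_{\rm mix}=O\big(T\log^5n+\epsilon^4T^2n^{-1}\log^7n\big)\quad\text{and}\quad T_{\rm mix}=O\big((1+\epsilon^2n)\,T\log^5n\big).$$

Together with Theorem 1 and the bound $T(\epsilon)\le\lceil\log_2(1/\epsilon)\rceil T_{\rm mix}$, this gives the following.

**Corollary 1.** *For $n^{-2}\le\epsilon\le1/4$, the maximum of $T_{\rm mix}/T(\epsilon)$ over non-total $n$-element orders is $1+\epsilon^2n$, up to factors polylogarithmic in $n$.*

A *window* of $P$ is the order induced on $J\setminus I$ for down-sets $I\subseteq J$. A window of a window is again a window.

**Definition 1.** *Let $\delta:=1/36$. An $N$-element order is* rigid *if each element is incomparable with at most $\delta N$ others and $\operatorname{Var}(\sum_av_a\mathrm{pos}_a)\le\delta^2N^2|v|^2$ for all real vectors $v$.*

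We show that all large windows are rigid, deduce that they have large spectral gaps, and then pass to the whole order.

### 4.1 From Pairs to Positions

By Wilson's bound we may assume $T\le n^4$. Put
$$\theta:=\gamma T,\qquad\rho:=\sqrt{\theta\log n}+\log n.$$
An incomparable pair can start in either order, and it is reversed with probability at most $\gamma$ per step. Hence $1-2\theta\le2\epsilon$. It follows that $\theta\ge1/4$ and $\rho^2=O(\theta\log^2n)$.

**Lemma 4.** *Each element of $P$ is incomparable with $O(\rho)$ others. For $C$ large enough, every window with at least $L:=\lceil C(\rho+\epsilon^2\rho^2)\rceil$ elements is rigid.*

*Proof.* Let $z$ be an element with the largest number $r$ of incomparable elements. Summing pair probabilities gives, for all $a$ and $x$,
$$|M^T\mathrm{pos}_a(x)-\mathbb E\,\mathrm{pos}_a|\le\epsilon r.\tag{5}$$

Let $I$ consist of $z$ and its predecessors, and start with $I$ in the first $|I|$ positions. Put $\lambda:=\min\{1,\sqrt{\log n/\theta}\}$ and $\Phi:=\sum_{a\in I}e^{\lambda\,\mathrm{pos}_a}$. Let $o_k$ indicate that $x_k\in I$. Since $I$ is a down-set, a swap that moves an element of $I$ left past an element outside $I$ is never blocked. The drift of $\Phi$ is therefore at most
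$$\gamma\sum_k(o_k-o_{k+1})(e^{\lambda(k+1)}-e^{\lambda k})\le2\gamma\lambda^2(\Phi+1/\lambda).$$
At time $T$, the mean of $\Phi$ is thus at most $n^3e^{\lambda|I|+2\theta\lambda^2}$. By Jensen's inequality, the mean position of $z$ is at most $|I|+O(\rho)$. Symmetrically, from another state it is at least $|I|+r-O(\rho)$. By (5), these means differ by at most $r/2$. Hence $r=O(\rho)$.

Now place an $N$-element window $W$ in consecutive positions of a linear extension, and freeze everything outside. Let $M_W$ use only the bonds inside $W$. Call $a\in W$ *deep* if all its feasible positions in $P$ are at distance at least $C_1\rho$ from the other bonds, where $C_1$ is a large constant.

The function $\mathrm{pos}_a$ is $w$-Lipschitz, where $w$ indicates the bonds between feasible positions of $a$. For deep $a$, Lemma 1 and (1) give $|\nabla_kM^t\mathrm{pos}_a|\le n^{-10}$ for all $t\le T$ and all bonds $k$ not inside $W$. The identity
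$$M^T-M_W^T=\sum_{t<T}M_W^{T-1-t}(M-M_W)M^t$$
then shows that (5) holds with $M_W$ in place of $M$ and $\epsilon r+1$ in place of $\epsilon r$.

Let $f=\sum_{a\in W}v_a\mathrm{pos}_a$, viewed as a function on the linear extensions of $W$. We have $\mathcal E(f)\le4|v|^2$. If $v$ is supported on deep elements, the spectral theorem gives
$$\operatorname{Var}f\le\theta\,\mathcal E(f)+\operatorname{Var}(M_W^Tf)\le\big(4\theta+(\epsilon r+1)^2N\big)|v|^2.$$
The other elements always lie within $O(\rho)$ positions of an end of $W$. If $v$ is supported on them, Lemma 2 gives $\operatorname{Var}f=O(N\rho)|v|^2$. Splitting a general $v$ into these two parts, we get
$$\operatorname{Var}f=O\big(\rho^2+(\rho+\epsilon^2\rho^2)N\big)|v|^2,$$
which proves rigidity for $N\ge L$. □

### 4.2 From Positions to Spectral Gaps

To pass from linear statistics to arbitrary functions, we write a function as the divergence of a vector field. This is the $L^2$ method used for convex bodies by Klartag [2009]; see also Kook and Vempala [2026].

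The *order polytope* of $W$ consists of the points $u\in[0,1]^W$ with $u_a\le u_b$ whenever $a$ is below $b$ [Stanley, 1986]. Sorting a uniform point gives a uniform linear extension $x$ and, independently, the order statistics $U$ of independent uniform variables. We write $\partial$ for gradients and Jacobians. The norm $\|\cdot\|$ is the $L^2$ norm under the uniform distribution, summed over all entries. A vector field is *tangent* if its normal component vanishes on the boundary. We use three standard facts about the Sobolev space $H^1$ of the polytope.

(a) $\operatorname{Var}F\le\|\partial F\|^2$. Indeed, the uniform distribution is the image of a standard Gaussian conditioned on a convex cone, under the coordinatewise normal distribution function. This map is a contraction, and the conditioned Gaussian satisfies the inequality [Brascamp and Lieb, 1976].

(b) A tangent field $\eta\in H^1$ satisfies $\|\operatorname{div}\eta\|^2=\mathbb E\sum_{a,b}\partial_a\eta_b\,\partial_b\eta_a\le\|\partial\eta\|^2$. For smooth $\eta$, the first two integrands differ by the divergence of $\eta\operatorname{div}\eta-(\eta\cdot\partial)\eta$, which is tangent because the facets are flat. Smooth tangent fields are dense: truncate $|\eta|$, cut off near the faces of codimension two, which have capacity zero, and smooth separately near each facet.

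(c) For $f\in L^2$ with mean zero, there is a tangent $\xi\in H^1$ with $\operatorname{div}\xi=f$, $\|\partial\xi\|=\|f\|$, and $\|\xi\|\le\|f\|$. Take the gradient of the solution of the Neumann problem. On a bounded convex domain the solution lies in $H^2$ [Grisvard, 1985, Theorem 3.2.1.3], and (b) and (a) give the two norm statements.

Call $\xi\in H^1$ *admissible* if $\xi_a=\xi_b$ on every facet of the form $u_a=u_b$. Nothing is required on the facets $u_a=0$ and $u_a=1$.

**Lemma 5.** *On the polytope of a rigid order, every admissible field satisfies $\min_{\alpha\in\mathbb R}\|\xi-\alpha\mathbf 1\|\le C\|\partial\xi\|$.*

*Proof.* We first remove the part of $\xi$ that ignores the labels. Put $\bar\xi_k(U):=\mathbb E[\xi_{x_k}\mid U]$. When $U_k=U_{k+1}$, we have $\bar\xi_k=\bar\xi_{k+1}$: pair $x$ with $\sigma_kx$, and use admissibility if these coincide. Hence assigning the value $\bar\xi_k(U)$ to the $k$th smallest coordinate defines an $H^1$ field $\zeta$ on the whole cube. Its restriction to the polytope is admissible, and $\|\partial\zeta\|\le\|\partial\xi\|$ by Jensen's inequality.

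On the cube, all components of $\zeta$ have the same mean $\alpha$, so (a) gives $\|\zeta-\alpha\mathbf 1\|\le\|\partial\zeta\|$. Both integrands depend only on $U$, so the same bound holds on the polytope. After subtracting $\zeta$, it suffices to prove $\|\xi\|\le C\omega$, where $\omega:=\|\partial\xi\|$, under the assumption that all $\bar\xi_k$ vanish.

Let $N$ be the number of elements and $v:=\mathbb E\xi$. Then $|v|\le\|\xi\|$, and $\|\xi-v\|\le\omega$ by (a). We claim that some function $\psi$ satisfies
$$\|v\cdot u-\psi(U)\|\le3\delta|v|.\tag{6}$$
Put $Z_k:=U_k-k/(N+1)$, and let $k_a$ be the position of $a$ in a fixed linear extension. Then
$$v\cdot u=\sum_av_aZ_{k_a}+\frac1{N+1}\sum_av_a\mathrm{pos}_a+\sum_av_a(Z_{\mathrm{pos}_a}-Z_{k_a}).$$
The first term depends only on $U$. The second has standard deviation at most $\delta|v|$. Given $x$, the third has the form $\sum_jb_j(Z_{j+1}-Z_j)$ with $|b|\le2\delta N|v|$, because $|\mathrm{pos}_a-k_a|\le\delta N$. The covariance matrix of the spacings of $U$ has norm at most $N^{-2}$, so the third term has norm at most $2\delta|v|$. This proves (6).

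The field $\eta_a:=u_a(1-u_a)\xi_a$ is tangent. By (b), $\|\operatorname{div}\eta\|\le\|\xi\|+\omega$. Also $\mathbb E[\operatorname{div}\eta\mid U]=0$, since the $\bar\xi_k$ vanish. Integration by parts gives
$$\mathbb E[v\cdot\eta]=-\mathbb E\big[(v\cdot u-\psi(U))\operatorname{div}\eta\big].$$
By (6) and $\|\xi-v\|\le\omega$, it follows that
$$\mathbb E[\xi\cdot\eta]\le\tfrac1{12}\|\xi\|(\|\xi\|+\omega)+\omega\|\xi\|.$$

For a lower bound, put $q(t):=\int_0^t(s(1-s)-1/6)\,ds$. As $q(0)=q(1)=0$, the field with components $q(u_a)\xi_a^2$ is tangent. Its divergence is integrable and has mean zero, which gives
$$\mathbb E[\xi\cdot\eta]=\tfrac16\|\xi\|^2-2\,\mathbb E\sum_aq(u_a)\xi_a\,\partial_a\xi_a\ge\tfrac16\|\xi\|^2-\omega\|\xi\|.$$
The two bounds imply $\|\xi\|\le25\omega$. □

**Lemma 6.** *On every window of $P$ with $m$ elements, $2L\le m\le L^2$, all functions satisfy $\operatorname{Var}f\le CL^2\mathcal E(f)$.*

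*Proof.* Let $\mathbb Ef=0$. Scale the order polytope by $m$, and view $f$ as constant on the simplex $S_x$ of each linear extension $x$. By (c), there is a tangent field with $\operatorname{div}\xi=f$, $\|\partial\xi\|=\|f\|$, and $\|\xi\|\le m\|f\|$.

On $S_x$, put $g_k:=\xi_{x_{k+1}}-\xi_{x_k}$. Let $\Psi_k(x)$ be its average over the facet $U_k=U_{k+1}$ of $S_x$. Then $\Psi_k(\sigma_kx)=-\Psi_k(x)$; for blocked swaps this holds by tangency. The divergence theorem on $S_x$ gives $f(x)=-\sum_k\Psi_k(x)$. Therefore
$$\|f\|^2=\tfrac12\sum_k\mathbb E[\Psi_k\nabla_kf],$$
and by Cauchy–Schwarz it suffices to show $\sum_k\mathbb E\Psi_k^2\le CL^2\|f\|^2$.

Let $p_k$ be the vertex of $S_x$ opposite to that facet. The divergence theorem for $(u-p_k)g_k$ gives
$$\Psi_k(x)=\mathbb E\big[g_k+m^{-1}(u-p_k)\cdot\partial g_k\bigm|x\big].$$
Since $|u-p_k|^2\le m^3$, the second terms contribute $O(m)\|\partial\xi\|^2=O(L^2)\|f\|^2$ in total.

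For the first terms, cut $[0,m]$ into equal cells of length between $L$ and $2L$. Let $G$ be the event that each cell contains at least $L/2$ coordinates. This event is independent of $x$, and it fails with probability at most $Le^{-L/8}$. By Cauchy–Schwarz,
$$\sum_k\mathbb E\big(\mathbb E[g_k\mid x]\big)^2\le2\,\mathbb E\Big[1_G\sum_kg_k^2\Big]+8Le^{-L/8}\|\xi\|^2.$$
The last term is $O(\|f\|^2)$, as $m\le L^2$.

Let $W_j$ be the window formed by the elements whose coordinates lie in cell $j$ or $j+1$. On $G$, every $W_j$ has at least $L$ elements, and any two consecutive elements share some $W_j$. So for any numbers $\alpha_j$,
$$1_G\sum_kg_k^2\le4\sum_j1_{\{|W_j|\ge L\}}\sum_{a\in W_j}(\xi_a-\alpha_j)^2.$$
Condition on $W_j$ and on all coordinates outside it. The remaining coordinates are uniform on a translate of the order polytope of $W_j$, scaled by at most $4L$. The field $(\xi_a)_{a\in W_j}$ is almost surely admissible there. By Lemmas 4 and 5, with $\alpha_j$ depending on the conditioning, the $j$th term has mean at most $CL^2\,\mathbb E\sum_{a,b\in W_j}(\partial_a\xi_b)^2$. Each element lies in at most two of the $W_j$, so the sum is $O(L^2)\|f\|^2$. □

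### 4.3 From Spectral Gaps to Mixing

The last step follows a route known from spin systems, in which uniform spectral gaps imply decay of correlations and then a logarithmic Sobolev inequality [Stroock and Zegarlinski, 1992]. The two-block entropy estimate below is a version of that of Cesi [2001].

*Proof of Theorem 4.* Put $\ell:=\lceil C_2L\log n\rceil$ for a large absolute constant $C_2$. By enlarging the constant in $L$, we may assume that $2\ell+2\le L^2$ and that every element is incomparable with fewer than $\ell$ others. We will prove
$$\operatorname{Ent}f^2\le C\ell^2\mathcal E(f)\tag{7}$$
on $P$. If $\ell>n$, this follows from Lemma 2, so let $\ell\le n$.

Consider a window with $m$ elements, $\ell\le m\le2\ell+2$. Let $f$ indicate that a minimal element $a$ is first, and $g$ that a maximal element $b$ is last. For the chain on this window,
$$\operatorname{Cov}(f,g)=\operatorname{Cov}(M^tf,g)+\frac\gamma2\sum_{j<t}\mathbb E\big[\nabla_{m-1}g\;\nabla_{m-1}M^jf\big].$$
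Choose $\gamma t$ to be a large constant times $L^2\log n$. By Lemma 6, the first term is at most $n^{-10}$ in absolute value. The function $f$ is $w$-Lipschitz for the indicator $w$ of bond $1$. So for $C_2$ large, Lemma 1 and (1) give the same bound for the second term. Moreover, $\mathbb Ef,\mathbb Eg\ge1/m$, since moving an element to an end is at most $m$-to-one. Hence
$$\Pr[a\text{ first},\,b\text{ last}]=(1+O(n^{-8}))\Pr[a\text{ first}]\Pr[b\text{ last}].\tag{8}$$

Let $I_k:=\{x_1,\ldots,x_k\}$ for a uniform linear extension of $P$, and take $\ell\le j-i\le2\ell$. The positions of an element differ by less than $\ell$, so every down-set $I$ of size $i$ lies in every down-set $J$ of size $j$. Writing $e(\cdot)$ for the number of linear extensions, the joint law of $I_i$ and $I_j$ is
$$\nu(I,J)=e(I)\,e(J\setminus I)\,e(P\setminus J)/e(P).$$
Suppose $I,I'$ differ by exchanging one element, and so do $J,J'$. Applying (8) four times to the window $(J\cup J')\setminus(I\cap I')$ gives
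$$\nu(I,J)\,\nu(I',J')=(1+O(n^{-8}))\,\nu(I,J')\,\nu(I',J).$$
Any two down-sets of equal size are joined by at most $n$ exchanges through down-sets. So the same relation holds for all $I,I',J,J'$, with error $O(n^{-6})$. Summing over $I'$ and $J'$ shows that $\nu$ is within a factor $1+O(n^{-6})$ of the product of its marginals.

Choose $0=k_0<k_1<\cdots<k_K=n$ with spacings in $[\ell,2\ell]$. Let $Y$ list the sets $I_{k_j}$ for even $j$, and $Z$ those for odd $j$. The sets $I_k$ form a Markov chain in $k$. Thus the law of $(Y,Z)$ is within a factor $1\pm\vartheta$ of the product of its marginals, where $\vartheta=O(n^{-5})$.

For $F\ge0$ with mean $1$, put $F_Y:=\mathbb E[F\mid Y]$ and $F_Z:=\mathbb E[F\mid Z]$. By Pinsker's inequality,
$$\mathbb E[F_YF_Z]-1\le\vartheta\,\mathbb E|F_Y-1|\;\mathbb E|F_Z-1|\le2\vartheta\operatorname{Ent}F.$$
By the variational formula for entropy,
$$\operatorname{Ent}F_Y+\operatorname{Ent}F_Z=\mathbb E[F\log(F_YF_Z)]\le\operatorname{Ent}F+\log\mathbb E[F_YF_Z].$$
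The chain rule now gives
$$(1-2\vartheta)\operatorname{Ent}F\le\mathbb E\operatorname{Ent}(F\mid Y)+\mathbb E\operatorname{Ent}(F\mid Z).$$
Given $Y$, or given $Z$, the linear extension consists of independent uniform linear extensions of windows with at most $4\ell$ elements. Lemma 2 and the tensorization of entropy prove (7).

For a lazy reversible chain with uniform stationary distribution on at most $n!$ states, the mixing time is $O(\log n)$ times the inverse logarithmic Sobolev constant [Diaconis and Saloff-Coste, 1996]. Thus
$$T_{\rm mix}=O(n\ell^2\log n)=O\big(n(\rho^2+\epsilon^4\rho^4)\log^3n\big).$$
Substituting $\rho^2=O(Tn^{-1}\log^2n)$ gives the first bound of the theorem. If its first term dominates, the second bound is immediate. Otherwise, multiplying by Wilson's bound $T_{\rm mix}=O(n^3\log n)$ and taking square roots gives $T_{\rm mix}=O(\epsilon^2nT\log^4n)$. □

## 5 Concluding Remarks

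At distance $1/4$, relative mixing time can understate the time to total variation convergence by a nearly linear factor for each of the three chains. For the Karzanov–Khachiyan chain, testing every initial state does not repair this, unless the accuracy is also raised to about $n^{-1/2}$. At the still finer accuracy used for approximate counting, a relative mixing bound that holds from all initial states gains at most a polylogarithmic factor over the standard mixing time.

Our instances are constructed for the purpose, and they do not show that the measurements of Talvitie *et al.* [2017] on their own test instances are inaccurate. Theorem 4 is also restricted to one chain and uses convergence from all initial states. We leave open the largest possible gap from a single well-chosen state at small $\epsilon$, and whether the gap in Theorem 3 is optimal.

## References

[Brascamp and Lieb, 1976] Herm Jan Brascamp and Elliott H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Functional Analysis*, 22(4):366–389, 1976.

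[Bubley and Dyer, 1999] Russ Bubley and Martin Dyer. Faster random generation of linear extensions. *Discrete Mathematics*, 201(1):81–88, 1999.

[Cesi, 2001] Filippo Cesi. Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. *Probability Theory and Related Fields*, 120:569–584, 2001.

[Diaconis and Saloff-Coste, 1996] Persi Diaconis and Laurent Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *The Annals of Applied Probability*, 6(3):695–750, 1996.

[Freedman, 1975] David A. Freedman. On tail probabilities for martingales. *The Annals of Probability*, 3(1):100–118, 1975.

[Grisvard, 1985] Pierre Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58(301):13–30, 1963.

[Karzanov and Khachiyan, 1991] Alexander Karzanov and Leonid Khachiyan. On the conductance of order Markov chains. *Order*, 8(1):7–15, 1991.

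[Klartag, 2009] Bo'az Klartag. A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probability Theory and Related Fields*, 145:1–33, 2009.

[Kook and Vempala, 2026] Yunbum Kook and Santosh S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. *arXiv preprint arXiv:2608.16878*, 2026.

[Levin and Peres, 2017] David A. Levin and Yuval Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

[Mann and Whitney, 1947] Henry B. Mann and Donald R. Whitney. On a test of whether one of two random variables is stochastically larger than the other. *The Annals of Mathematical Statistics*, 18(1):50–60, 1947.

[Rabinovich *et al.*, 2016] Maxim Rabinovich, Aaditya Ramdas, Michael I. Jordan, and Martin J. Wainwright. Function-specific mixing times and concentration away from equilibrium. *arXiv preprint arXiv:1605.02077*, 2016.

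[Rothaus, 1985] Oscar S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Functional Analysis*, 64(2):296–313, 1985.

[Stanley, 1986] Richard P. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1:9–23, 1986.

[Stroock and Zegarlinski, 1992] Daniel W. Stroock and Boguslaw Zegarlinski. The logarithmic Sobolev inequality for discrete spin systems on a lattice. *Communications in Mathematical Physics*, 149:175–193, 1992.

[Talvitie *et al.*, 2017] Topi Talvitie, Teppo Niinimäki, and Mikko Koivisto. The mixing of Markov chains on linear extensions in practice. In *Proc. of the 26th International Joint Conference on Artificial Intelligence (IJCAI)*, 2017.

[Wang, 2026] Haoran Wang. Optimal mixing of random-to-random shuffling on linear extensions. *arXiv preprint arXiv:2611.19829*, 2026.

[Wilson, 2004] David B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *The Annals of Applied Probability*, 14(1):274–325, 2004.
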